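# The Optimal Rate of Time-Invariant Distributed Optimization for Linear Multi-Agent Systems with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Bin, Notarnicola, Parisini and Jiang showed that discrete-time linear agents measuring gradients at their own outputs reach a common minimizer at some linear rate if the stepsize is small. This paper determines the best dimension-free rate of linear time-invariant control for quadratic costs with given curvature bounds. The agents are heterogeneous multi-input multi-output systems, assumed strictly proper, stabilizable and nonresonant, on a known strongly connected digraph. Bisection on a finite semidefinite program yields a threshold $\rho^\*$. Every rate $\rho>\rho^\*$ is attained by a controller that also rejects disturbances under small parametric perturbations. No linear time-invariant controller attains $\rho<\rho^\*$ with a transient bound that stays finite as the agents are replicated. For single-output agents on trees and complete graphs, the test reduces to one scalar equation in the zeros, relative degrees and distances. For controllable agents of uniform relative degree, periodic control removes the effect of the finite zeros.**

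## I. Introduction

In many networks the variable to be optimized is the output of a plant, and a gradient can be measured only where that output currently is. Liu et al. [1] studied this situation for heterogeneous linear agents with disturbances and uncertain parameters. They combined the Wang–Elia algorithm [2] with an internal model and proved linear convergence for small stepsizes, under a spectral condition on the graph. A related design appears in [3]. This analysis leaves open how much slowness is forced by the agents and the network, and how much is due to the design.

Optimal rates have been studied along two lines. For agents without dynamics, worst-case complexity is known up to constants in terms of the diameter or spectral gap [4], [5]. Exact results include the rates of two gradient tracking methods [6] and the complexity of a single agent [7].

The second line uses robust control. For one scalar plant and quadratic costs, the question is Tannenbaum's gain margin problem [8], which also explains the optimality of the heavy-ball method [9]; see [10] for other uses of interpolation. Synthesis procedures that allow dynamics between algorithm and gradient are given in [11], [12]. They certify rates within a chosen class of multipliers.

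With several dynamic agents, one faces a decentralized robust synthesis problem with one real uncertainty block per agent. Such problems are generally nonconvex. This paper makes two contributions.

Firstly, it solves this problem exactly for quadratic costs and linear time-invariant controllers of arbitrary order, in the dimension-free sense of Section II (Theorem 1). No condition is placed on the number, multiplicities or directions of the transmission zeros. The key is that optimality constrains the closed loop at a single frequency, so the nonconvex part of every multiplier can be absorbed into the controller.

Secondly, it gives a closed form for single-output agents on trees and complete graphs (Theorem 2). It also shows that, for controllable agents of uniform relative degree, the cost of finite zeros is a cost of time invariance (Proposition 5). For nonquadratic costs, the design gives a global sufficient condition (Corollary 1).

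Several tools are borrowed. Multipliers for real uncertainty come from [13], and their exactness for enlarged uncertainty classes is studied in [14]. Treating the product of a multiplier and a closed-loop map as one variable follows [15], [11]. Convexity of delay constraints that obey the triangle inequality is shown in [16]. Periodic control was used to improve gain margins in [17].

**Notations.** $|\cdot|$ is the Euclidean or induced norm, $X^*$ is the conjugate transpose, and $\operatorname{Re}X=(X+X^*)/2$ for a square matrix. $\sigma(\cdot)$ denotes the spectrum, $\mathbb T$ the unit circle, and $\mathrm i$ the imaginary unit. $H^\infty$ is the space of bounded analytic functions on the unit disk. A superscript $+$ denotes the time shift.

## II. Problem Formulation

This section specifies the agents, the controllers and the meaning of a rate. Agent $i\in\{1,\dots,N\}$ obeys

$$x_i^+=A_ix_i+B_iu_i+E_id_i,\qquad y_i=C_ix_i+F_id_i,\qquad d_i^+=S_id_i, \tag{1}$$

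with $y_i\in\mathbb R^p$. The matrices $A_i,B_i,C_i,E_i,F_i$ may be perturbed, and $\Delta$ collects all perturbations.

*Assumption 1:* The communication digraph is strongly connected, and a message crosses one edge per step.

Let $\delta_{ij}$ be the length of a shortest path from $j$ to $i$. The general results use only that the $\delta_{ij}$ are nonnegative integers with $\delta_{ii}=0$ and $\delta_{il}\le\delta_{ij}+\delta_{jl}$. They therefore also cover instantaneous communication, $\delta\equiv0$.

*Assumption 2:* Numbers $\mu_i<L_i$ are given, with $\mu=\sum_i\mu_i>0$. Each cost $f_i$ is quadratic, with an unknown Hessian between $\mu_iI$ and $L_iI$.

*Assumption 3:* $S_i$ has no eigenvalue in the open unit disk, $(A_i,B_i)$ is stabilizable, and

$$\begin{bmatrix}A_i-zI&B_i\\ C_i&0\end{bmatrix} \tag{2}$$

has full row rank for $z\in\sigma(S_i)\cup\{1\}$.

Assumption 3 is that of [1], without feedthrough. Define

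$$c_i=\frac{L_i-\mu_i}{\mu},\qquad a_i=\frac{\nabla f_i(y_i)-\mu_iy_i}{L_i-\mu_i}=H_iy_i+b_i. \tag{3}$$

Here $b_i$ is arbitrary and $H_i$ is real symmetric with $0\preceq H_i\preceq I$. Such an $H=\operatorname{blockdiag}[H_i]$ is called *admissible*. The minimizer $y^*$ of $\sum_if_i$ is characterized by $y^*=-\sum_ic_i(H_iy^*+b_i)$.

A *controller* is a finite-dimensional linear time-invariant system from the measurements $(x_j,y_j,\nabla f_j(y_j))$ to the inputs $u_i$, whose block $(i,j)$ has a delay of at least $\delta_{ij}$. Its order and message sizes are unrestricted. Its design may use the graph, the nominal models and the curvature bounds. The scheme of [1] has this form.

Complexity bounds in optimization are normally required to be independent of the dimension. To express this here, define the *$n$-fold network* by replacing each matrix $M$ in (1) with $M\otimes I_n$. The graph is unchanged. The costs are now defined on $\mathbb R^{pn}$, and both the costs and the controller may couple the copies. For single integrators, this is ordinary distributed optimization in $\mathbb R^n$.

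*Definition 1:* A controller *attains* $(\rho,\Gamma)$, with $0<\rho<1$, if the following hold for $\Delta=0$, $d=0$ and all costs satisfying Assumption 2. All closed-loop eigenvalues have modulus at most $\rho$, and, from the zero state,

$$|y(k)-\mathbf 1_N\otimes y^*|\le\Gamma\rho^k|b|\qquad(k\ge0). \tag{4}$$

*Problem 1:* Find the infimum of those $\rho$ for which there is a $\Gamma$ such that, for every $n$, some controller attains $(\rho,\Gamma)$ on the $n$-fold network. Achieve every larger $\rho$ in the presence of disturbances and small $\Delta$.

## III. Reference and Control Design

As in [1], the controller consists of a reference generator and a tracking controller. Here the generator is designed with the zeros of the agents taken into account.

### A. Reference Generator

Let $\rho_0<1$ be the largest modulus of an uncontrollable eigenvalue of any agent, or $0$ if there is none. Choose $K_{i0}$ so that $A_i+B_iK_{i0}$ has spectral radius at most $\rho_0$, and put

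$$P_i(z)=C_i(zI-A_i-B_iK_{i0})^{-1}B_i.$$

The *zeros* of agent $i$ are the points where (2) loses row rank. Call $\rho\in(\rho_0,1)$ *regular* if no zero has modulus $\rho$. All but finitely many values are regular.

For regular $\rho$, write transfer functions in the variable $w=\rho/z$. The steady-state point $z=1$ becomes $w=\rho$. Let $\mathcal R$ be the ring of real rational functions without poles in $|w|\le1$. These are the causal filters whose poles lie in $|z|<\rho$.

Since $P_i$ has full row rank on $|w|=1$, it has an inner–outer factorization $P_i=\Phi_iO_i$ [18]. The factor $\Phi_i\in\mathcal R^{p\times p}$ is unitary on $\mathbb T$, and $O_i$ has a right inverse $O_i^R$ over $\mathcal R$. Moreover, $\Phi_i(0)=0$, and $\Phi_i(\rho)$ is invertible by Assumption 3. Define

$$\mathcal S=\{T=[T_{ij}]:\ T_{ij}\in w^{\delta_{ij}}\Phi_i\mathcal R^{p\times p}\},\qquad T_0=-(\mathbf 1_Nc^\top)\otimes I_p.$$

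*Definition 2:* A regular $\rho$ is *feasible* if there are $T\in\mathcal S$ and $m=\operatorname{blockdiag}[m_iI_p]$, with $m_i\in\mathcal R$, such that

$$T(\rho)=T_0,\qquad \operatorname{Re}m_i>0\quad\text{and}\quad\operatorname{Re}\,[m(I-T)]\succ0\ \text{ on }\mathbb T. \tag{5}$$

Let $\rho^*$ be the infimum of the feasible values.

Condition (5) is convex in $(m,mT)$. By harmonicity, its inequalities extend to the closed disk.

*Lemma 1:* Every regular value above a feasible one is feasible. All $\rho$ sufficiently close to $1$ are feasible with $m_i=c_i$.

*Proof:* Membership in $\mathcal S$ means that $T_{ij}$ is $z^{-\delta_{ij}}P_i$ times a causal filter with poles in $|z|<\rho$. This property and the inequalities on $|z|\ge\rho$ persist when $\rho$ increases.

For the second claim, work in the variable $z$. Let $\varphi(z)=\epsilon/(z-1+\epsilon)$ and

$$T_{ij}=-c_j\varphi(z)z^{-\delta_{ij}}P_i(z)P_i(1)^\dagger.$$

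On $|z|=1$ we have $|\varphi(z)(z-1)|\le2\epsilon$ and $\operatorname{Re}\varphi\ge-\epsilon$. Hence

$$\operatorname{Re}[m(I-T)]=(\operatorname{diag}c+cc^\top\operatorname{Re}\varphi)\otimes I_p+O(\epsilon)\succ0$$

for small $\epsilon$. By continuity, the same holds on $|z|=\rho$ for $\rho$ near $1$. ∎

Given a solution of (5), every $a_j$ is forwarded along shortest paths, and agent $i$ runs

$$\hat x_i^+=A_i\hat x_i+B_i\hat u_i,\qquad \hat u_i=K_{i0}\hat x_i+\sum_jO_i^R\Phi_i^{-1}T_{ij}\,a_j,\qquad r_i=C_i\hat x_i, \tag{6}$$

using the nominal matrices. The filter acting on $a_j$ has entries in $w^{\delta_{ij}}\mathcal R$, so it uses only data that have arrived. With these filters realized minimally, the generator has spectral radius below $\rho$ and transfer function $r=Ta$.

### B. Robust Tracking Control

Let $(G_{i1},G_{i2})$ consist of $p$ copies of the controllable companion pair of the minimal polynomial of $\operatorname{blockdiag}[1,S_i]$. Apply

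$$u_i=\hat u_i+K_{i1}(x_i-\hat x_i)+K_{i2}\xi_i,\qquad \xi_i^+=G_{i1}\xi_i+G_{i2}(y_i-r_i). \tag{7}$$

By Assumption 3 and the Hautus test, the cascade of plant and internal model has no uncontrollable eigenvalues besides those of $(A_i,B_i)$. Choose the gains so that the nominal dynamics of $(x_i-\hat x_i,\xi_i)$ have spectral radius below $\rho$. We use the following standard property of the internal model.

*Lemma 2 ([19], [20]):* Suppose the perturbed loop (1), (7), with $\hat x_i,\hat u_i,r_i$ regarded as inputs, has spectral radius below $1$. For any constant values of these inputs and any solution $d_i$ of the exosystem, the loop has a trajectory with $y_i\equiv r_i$.

## IV. Main Results

Assumptions 1–3 hold unless stated otherwise. We show that (5) is sufficient, then that it is necessary, and then reduce it to a finite test. The last two subsections examine the role of the zeros.

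### A. Stability of the Overall System

*Proposition 1:* Let $\rho$ be feasible and apply (6), (7). There is a neighborhood of $\Delta=0$ in which, for all costs, the closed loop has spectral radius below $\rho$ and $y_i(k)-y^*=O(\rho^k)$ for all initial states and disturbances. Moreover, $n$ uncoupled copies of this controller attain $(\rho,\Gamma)$ on the $n$-fold network, with $\Gamma$ independent of $n$.

*Proof:* Write $T$ and $m$ also for their $n$-fold copies. There is $\epsilon>0$ with $\operatorname{Re}[m(I-T)]\succeq\epsilon I$ on the closed disk. Fix a point of the disk, an admissible $H$ and a complex vector $a$. Put $y=Ta$ and $e=a-Hy$.

Each number $(H_iy_i)^*(H_iy_i-y_i)$ is real and nonpositive, so

$$\operatorname{Re}\,(a-e)^*m(a-e-y)\le0.$$

On the other hand, $\operatorname{Re}a^*m(a-y)\ge\epsilon|a|^2$. Subtracting gives $\epsilon|a|^2\le\text{const}\cdot(|a||e|+|e|^2)$. Therefore

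$$\sup_{n,\ H,\ |w|\le1}|(I-HT(w))^{-1}|<\infty. \tag{8}$$

For $\Delta=0$ and $d=0$, the variables $(x_i-\hat x_i,\xi_i)$ are autonomous. The rest of the closed loop has the characteristic polynomial of the generator multiplied by $\det(I-HT)$. Thus the spectral radius is below $\rho$. Since the admissible $H$ form a compact set, this remains true for small $\Delta$.

The generator has an equilibrium with $a_i=H_iy^*+b_i$ and $r=T_0a=\mathbf 1_N\otimes y^*$. Lemma 2 extends it to a trajectory of the perturbed closed loop with $y_i\equiv y^*$. Every other trajectory with the same disturbance approaches this one at rate $\rho$.

Finally, the nominal transfer function from $b$ to $y$ is $T(I-HT)^{-1}$. By (8) and Cauchy's estimate, its impulse response is $O(\rho^k)$ uniformly in $n$ and $H$. Summing the tail gives (4). ∎

### B. Necessity of the Design Condition

*Proposition 2:* Let $\rho$ be regular and $\rho'<\rho$. Suppose a controller attains $(\rho',\Gamma)$ on the $n$-fold network, and set $g=1+2\Gamma/(\rho-\rho')$. Then $\rho$ is feasible in each of the following cases:

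1. $n>36N^3g^6$;
2. the controller consists of $n$ uncoupled copies of one controller, and $n\ge2Np$.

*Proof: Step 1: The averaged closed loop.* Let $T_H$ be the closed-loop transfer function from $b$ to $y$, and let $T$ be this function for $H=0$. By (4), the impulse response of $T_H$ is bounded by $2\Gamma\rho'^{\,k-1}$ for $k\ge1$, and it vanishes at $k=0$. Since $(I-HT)^{-1}=I+HT_H$, we obtain

$$|T-I|\le g,\qquad |(I-HT)^{-1}|\le g\qquad\text{on }\mathbb T \tag{9}$$

for all admissible $H$.

By the triangle inequality, $(x_i,u_i)$ responds to $b_j$ with a delay of at least $\delta_{ij}$. This response has entries in $\mathcal R$, and $y_i$ is obtained by applying $P_i$ to $u_i-K_{i0}x_i$ in each copy. Hence $T_{ij}$ is left divisible by $w^{\delta_{ij}}\Phi_i\otimes I_n$. Also $T(\rho)=T_0\otimes I_n$, by (4).

Let $\bar T$ be the average of the $n$ diagonal blocks of $T$ with respect to the copy index. Then $\bar T\in\mathcal S$ and $\bar T(\rho)=T_0$.

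*Step 2: Multipliers at one frequency.* Fix $w\in\mathbb T$. We claim that there are $M_i\in\mathbb C$ such that, with $M=\operatorname{blockdiag}[M_iI_p]$,

$$\operatorname{Re}M_i>0,\qquad \operatorname{Re}[M(I-\bar T(w))]\succ0. \tag{10}$$

Suppose not, and let $\Pi_i$ project onto the coordinates of agent $i$. Separation gives $X\succeq0$ and $\nu_i\ge0$, not all zero, with

$$\operatorname{Re}\sum_iM_i\big(\operatorname{tr}[\Pi_i(I-\bar T)X]+\nu_i\big)=0$$

for all complex $M_i$. Thus $\operatorname{tr}[\Pi_i(\bar T-I)X]=\nu_i$. In particular $X\ne0$, and we normalize $\operatorname{tr}X=1$.

Let $a$ be a circular complex Gaussian vector with covariance $X\otimes I_n/n$, and put $v=(T-I)a$. Then

$$\mathbb E|a|^2=1,\qquad \mathbb E\,a_i^*v_i=\nu_i,\qquad \mathbb E\,a_i^\top v_i=0.$$

For any matrix $K$, the variances of $a^*Ka$ and $a^\top Ka$ are at most $|K|^2/n$ and $2|K|^2/n$. The variances of the $2N+1$ quantities above therefore sum to at most $\epsilon^2$, where $\epsilon=2g\sqrt{N/n}$. Some realization satisfies

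$$\big||a|^2-1\big|\le\epsilon,\qquad |a_i^*v_i-\nu_i|\le\epsilon,\qquad |a_i^\top v_i|\le\epsilon. \tag{11}$$

Let $\mathsf A_i$ be the real two-column matrix formed by the real and imaginary parts of $a_i$. Form $\mathsf V_i$ from $v_i$ in the same way. Then (11) gives $|\mathsf A_i^\top\mathsf V_i-\tfrac{\nu_i}2I|\le\epsilon$. Define

$$\mathsf W_i=\mathsf A_i\big(\mathsf A_i^\top\mathsf A_i+(\tfrac{\nu_i}2+\epsilon)I\big)^{-1},\qquad H_i=\mathsf W_i\mathsf A_i^\top.$$

This $H$ is admissible, and $|\mathsf W_i|\le1/(2\sqrt\epsilon)$. Hence

$$H_i(\mathsf A_i+\mathsf V_i)-\mathsf A_i=\mathsf W_i\big(\mathsf A_i^\top\mathsf V_i-(\tfrac{\nu_i}2+\epsilon)I\big)$$

has norm at most $\sqrt\epsilon$, so $|(I-HT)a|^2\le2N\epsilon$. By (9),

$$1-\epsilon\le|a|^2\le2Ng^2\epsilon. \tag{12}$$

This implies $1\le3Ng^2\epsilon$, that is, $n\le36N^3g^6$, which contradicts case 1.

In case 2, $T=\bar T\otimes I_n$. Take for $a$ the $Np\times n$ array $X^{1/2}[I,\ \mathrm iI,\ 0]/\sqrt2$. It satisfies (11) for every $\epsilon>0$, again contradicting (12). The claim follows.

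*Step 3: Absorbing the scalings.* Condition (10) is open in $(M,w)$ and convex in $M$. A partition of unity gives a continuous solution $M(w)$. Average it with $\overline{M(\bar w)}$ and approximate uniformly. We may then assume that each $M_i$ is a Laurent polynomial with real coefficients.

Since $\operatorname{Re}M_i>0$, its winding number is zero. Sorting its roots gives

$$M_i(w)=U_i(w)D_i(1/w),$$

where $U_i,D_i$ are real polynomials without zeros in the closed disk. Normalize $D_i(\rho)=1$, and put $m_i=U_i/D_i$ and $D=\operatorname{blockdiag}[D_iI_p]$. On $\mathbb T$ we have $M_i=|D_i|^2m_i$, so $\operatorname{Re}m_i>0$ and

$$\operatorname{Re}[m(I-D\bar TD^{-1})]=(D^{-1})^*\operatorname{Re}[M(I-\bar T)]D^{-1}\succ0.$$

The matrix $D\bar TD^{-1}$ belongs to $\mathcal S$ and equals $T_0$ at $\rho$. Thus (5) holds. ∎

### C. The Optimal Rate

*Definition 3:* An *obstruction* at a regular $\rho$ is a nonzero real rational matrix $Q=[Q_{ij}]$, with $p\times p$ blocks, that is bounded and positive semidefinite on $\mathbb T$ and satisfies

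$$w^{\delta_{ij}}Q_{ji}\Phi_i\in\mathcal R^{p\times p}\qquad\text{for all }i,j, \tag{13}$$

$$\operatorname{tr}Q_{ii}(w)\le\gamma_i:=-\sum_jc_j\operatorname{tr}Q_{ji}(\rho)\qquad\text{for all }i\text{ and }w\in\mathbb T. \tag{14}$$

Let $\pi$ be the Poisson measure of the point $\rho$, so that $\int_{\mathbb T}\varphi\,d\pi=\varphi(\rho)$ for $\varphi\in H^\infty$.

*Proposition 3:* A regular $\rho$ is feasible if and only if there is no obstruction. The existence of an obstruction is a finite semidefinite feasibility problem.

*Proof:* Suppose that (5) holds and $Q$ is an obstruction. By (13), $\operatorname{tr}(mTQ)$ is analytic in the disk, with value $\sum_im_i(\rho)\gamma_i$ at $\rho$. This gives the contradiction

$$0<\operatorname{Re}\int\operatorname{tr}[m(I-T)Q]\,d\pi=\sum_i\int(\operatorname{Re}m_i)(\operatorname{tr}Q_{ii}-\gamma_i)\,d\pi\le0.$$

Conversely, suppose $\rho$ is infeasible. Consider the real vector space of pairs $(m,Z)$ with $m_i\in\mathcal R$, $Z\in\mathcal S$ and $Z(\rho)=m(\rho)T_0$. No pair has $\operatorname{Re}m_i>0$ and $\operatorname{Re}(m-Z)\succ0$ on $\mathbb T$, since otherwise $T=m^{-1}Z$ would solve (5).

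The Hahn–Banach and Riesz theorems give a positive semidefinite matrix measure $W$ and nonnegative measures $\nu_i$, not all zero, such that

$$\int\operatorname{tr}[(m-Z)\,dW]+\sum_i\int m_i\,d\nu_i=0 \tag{15}$$

on this space. Here the measures are symmetrized under conjugation, so all integrals are real.

Evaluation at $\rho$ maps $\mathcal S$ onto all real matrices. Taking $m=0$ in (15) shows that there is a real matrix $\Lambda$ with

$$\int\operatorname{tr}(Z\,dW)=\operatorname{tr}[Z(\rho)\Lambda]\qquad(Z\in\mathcal S). \tag{16}$$

Substitution in (15) gives

$$\int m_i\,d(\operatorname{tr}W_{ii}+\nu_i)=\gamma_im_i(\rho),\qquad \gamma_i=-\sum_jc_j\operatorname{tr}\Lambda_{ji},$$

for every $m_i\in\mathcal R$. Comparing Fourier coefficients, $\operatorname{tr}W_{ii}+\nu_i=\gamma_i\pi$. Hence $dW=Q\,d\pi$ with $Q\succeq0$ bounded and $\operatorname{tr}Q_{ii}\le\gamma_i$. Also $Q\neq0$, since otherwise $\Lambda$ and all $\nu_i$ would vanish.

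By (16), the bounded function $w^{\delta_{ij}}Q_{ji}\Phi_i$ integrates to zero, with respect to $\pi$, against every function in $\mathcal R$ that vanishes at $\rho$. It therefore belongs to $H^\infty$. Testing against constants shows that the resulting continuation of $Q$ has $Q(\rho)=\Lambda$.

Let $\chi$ be a real polynomial of least degree such that all $\chi w^{-\delta_{ij}}\Phi_i^{-1}$ have entries in $\mathcal R$. Its roots lie in the open disk and differ from $\rho$. Then $\chi Q\in H^\infty$, so the Fourier coefficients of $|\chi|^2Q$ vanish below $-\deg\chi$. As $Q$ is Hermitian, they also vanish above $\deg\chi$. Thus $Q$ is rational and is an obstruction.

The same degree bound holds for every obstruction. Condition (13) and the normalization $\int\operatorname{tr}Q\,d\pi=1$ are linear in the finitely many coefficients of $|\chi|^2Q$. Positivity of $Q$ and (14) are positivity conditions on trigonometric polynomials, which are semidefinite constraints by the Fejér–Riesz theorem. ∎

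**Theorem 1:** *Under Assumptions 1–3, the infimum in Problem 1 is $\rho^\*$, and $\rho^\*<1$. More precisely:*

1. *For each $\rho\in(\rho^\*,1)$, a controller of the form (6), (7) has all the properties in Proposition 1.*
2. *If a controller attains $(\rho,\Gamma)$ on the $n$-fold network with $\rho<\rho^\*$, then*
$$n\le36N^3\Big(1+\frac{2\Gamma}{\rho^*-\rho}\Big)^6.$$
*If it consists of $n$ uncoupled copies of one controller, then $n<2Np$, whatever $\Gamma$ is.*
3. *An obstruction exists at every regular $\rho<\rho^\*$ and at no regular $\rho>\rho^\*$. Thus $\rho^\*$ is determined by bisection on a finite semidefinite program.*

*Proof:* Lemma 1 gives $\rho^*<1$. For item 1, apply Proposition 1 at a feasible value below $\rho$. In item 2, $\rho\ge\rho_0$ because uncontrollable eigenvalues persist in the closed loop. Apply Proposition 2 at regular values increasing to $\rho^*$, none of which is feasible. Item 3 follows from Lemma 1 and Proposition 3. ∎

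*Remark 1:* Item 2 also limits continuously differentiable time-invariant controllers with an equilibrium at the origin. If the linearized closed loop meets the eigenvalue condition and (4) holds for small $b$, then differentiation at $b=0$ shows that the linearized controller attains $(\rho,\Gamma)$. Likewise, linearization shows that item 1 gives local convergence at rate $\rho$ for all $C^2$ costs with the same curvature bounds.

For global convergence with nonquadratic costs, we restrict $m$ to weighted causal Zames–Falb multipliers, as in [21], [11].

*Corollary 1:* Replace the quadratic costs by costs for which $f_i-\frac{\mu_i}2|\cdot|^2$ is convex with an $(L_i-\mu_i)$-Lipschitz gradient. Suppose (5) holds with finite sums

$$m_i=m_{i0}-\sum_{s\ge1}m_{is}z^{-s},\qquad m_{is}\ge0,\qquad \sum_{s\ge1}m_{is}\rho^{-2s}\le m_{i0}.$$

Then (6), (7) give $y_i(k)-y^*=O(\rho^k)$ for all initial states and disturbances and all small $\Delta$. By Lemma 1, the hypothesis holds for some $\rho<1$ on every strongly connected digraph.

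*Proof:* Subtract the trajectory with $y_i\equiv y^*$ constructed in Proposition 1. In deviation variables, $a_i=\nabla\psi_i(y_i)$, where $\psi_i$ is convex, has a $1$-Lipschitz gradient, and attains its minimum $0$ at the origin.

Put $v_i=y_i-a_i$ and $V_i=\psi_i(y_i)-|a_i|^2/2\ge0$. The standard inequality

$$\psi_i(y_i')\ge\psi_i(y_i)+a_i^\top(y_i'-y_i)+\tfrac12|a_i'-a_i|^2$$

is equivalent to $a_i^\top(v_i-v_i')\ge V_i-V_i'$. Apply it with the origin and with past outputs, setting all signals to zero at negative times. This gives

$$a_i(k)^\top(m_iv_i)(k)\ge m_{i0}V_i(k)-\sum_sm_{is}V_i(k-s).$$

Hence $\langle a,m(a-y)\rangle\le0$ in the inner product with weights $\rho^{-2k}$ on any interval $[0,K]$.

The linear part gives $y=T_\Delta a+y^0$, where the free response $y^0$ has finite weighted norm. For small $\Delta$, $\operatorname{Re}[m(I-T_\Delta)]\succeq\epsilon I$ on $\mathbb T$. Causality and Parseval's identity yield $\epsilon\|a\|^2\le\|a\|\,\|my^0\|$, uniformly in $K$. Thus $a$, and then the whole deviation state, is $O(\rho^k)$. ∎

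### D. A Closed Form

In this subsection $p=1$, and $\lambda=\log(1/\rho)$. If agent $i$ has relative degree $\tau_i$, then $\Phi_i$ is a Blaschke product with $\tau_i$ zeros at the origin and a zero at $\rho/\zeta$ for each zero $\zeta$ of the agent with $|\zeta|>\rho$. Choose its sign so that $\Phi_i(\rho)=e^{-\theta_i}$. Counting multiplicities,

$$\theta_i(\rho)=\tau_i\lambda+\sum_{|\zeta|>\rho}\log\frac{|\zeta-\rho^2|}{\rho\,|\zeta-1|}. \tag{17}$$

This function is continuous and decreases strictly from $\infty$ to $0$ on $(0,1)$.

Consider an undirected graph whose blocks (maximal subgraphs without a cut vertex) are complete. Trees and complete graphs are examples. Replace each block by a star with a new center and edges of length $1/2$. The result is a metric tree $\mathcal T$ in which the agents have distances $\delta_{ij}$. For $\delta\equiv0$, let $\mathcal T$ be a single point.

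**Theorem 2:** *For single-output agents on such a graph, under Assumptions 2 and 3, $\rho^\*=\max\{\rho_0,\hat\rho\}$, where $\hat\rho$ is the unique solution in $(0,1)$ of*

$$\min_{o\in\mathcal T}\ \sum_{i=1}^N(L_i-\mu_i)\cosh\!\big(\theta_i(\rho)+2\lambda\operatorname{dist}(i,o)\big)=\sum_{i=1}^N(L_i+\mu_i). \tag{18}$$

*Proof:* Write $h_i=\operatorname{dist}(i,o)$, $\alpha_i=\theta_i/2+\lambda h_i$ and $\Psi(o)=\sum_ic_i\sinh^2\alpha_i$. Equation (18) says that $\min\Psi=1$. This minimum is continuous and strictly decreasing in $\rho$, from $\infty$ to $0$. By Proposition 3, it suffices to show that an obstruction exists exactly when $\min\Psi\ge1$.

*Step 1: An obstruction defines a seminorm at every point.* For rows $\psi,\psi'\in\mathcal R^{1\times N}$, put $\langle\psi,\psi'\rangle=\int\psi Q\psi'^*d\pi$. Let $\mathcal K_i$ consist of the rows with $\psi_j\in w^{\delta_{ij}}\mathcal R$. For a real row $x$, define the Hilbertian seminorm

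$$|x|_i=\inf\{\|\psi\|:\ \psi\in\mathcal K_i,\ \psi(\rho)=x\}.$$

Multiplication by $(w/\rho)^{\delta_{ij}}$ shows that

$$|x|_i\le e^{\lambda\delta_{ij}}|x|_j. \tag{19}$$

At the center of a block, take the same infimum over the sum $\mathcal K$ of the spaces of its agents, and multiply it by $e^{\lambda/2}$. Since $w\mathcal K\subset\mathcal K_i\subset\mathcal K$, the result is within a factor $e^{\lambda/2}$ of each $|\cdot|_i$ in the block.

Along an edge of $\mathcal T$, diagonalize the two endpoint seminorms simultaneously and interpolate the weights geometrically. Every $o\in\mathcal T$ then carries a Hilbertian seminorm within a factor $e^{\lambda h_i}$ of $|\cdot|_i$, for every $i$.

*Step 2: An obstruction forces $\Psi\ge1$.* Let $e_i$ be the $i$th unit row and $\bar y=-c^\top$. By (13),

$$\langle\psi,e_i\rangle=\psi(\rho)Q(\rho)e_i^\top\qquad(\psi\in\Phi_i\mathcal K_i). \tag{20}$$

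Some $\gamma_i=\bar yQ(\rho)e_i^\top$ is positive, because $Q\ne0$. Hence (20) gives $|\bar y|_i>0$ for that $i$, and so $|\bar y|_o>0$ for every $o$.

Fix any $i$ and $\beta\in[0,1)$. Set $m_i=(1-\beta\Phi_i)/(1+\beta\Phi_i)$ and $\eta=m_i(\rho)$. Take $\psi\in\mathcal K_i$ with $\psi(\rho)=\eta\bar y+(1-\eta)e_i$, and put $\psi'=e^{\theta_i}\Phi_i\psi$. The row $\psi'-(1-m_i)e_i$ lies in $\Phi_i\mathcal K_i$ and equals $\eta\bar y$ at $\rho$. By (20), (14) and $\operatorname{Re}m_i>0$,

$$\|\psi'\|^2-\|\psi'-2e_i\|^2=4\langle\psi'-e_i,e_i\rangle=4\eta\gamma_i-4\int(\operatorname{Re}m_i)Q_{ii}\,d\pi\ge0.$$

Since $\psi'-2e_i\in\mathcal K_i$, minimizing over $\psi$ gives

$$|\eta\bar y-(1+\eta)e_i|_i\le e^{\theta_i}|\eta\bar y+(1-\eta)e_i|_i. \tag{21}$$

By continuity, this holds for all $\eta\in[\tanh(\theta_i/2),1]$.

At the point $o$, inequality (21) holds with $e^{2\alpha_i}$ in place of $e^{\theta_i}$. Choose $\eta=\tanh\alpha_i$, so that $e^{2\alpha_i}=(1+\eta)/(1-\eta)$. Squaring and expanding gives

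$$\langle e_i,\bar y\rangle_o\ge-\sinh^2\alpha_i\,|\bar y|_o^2.$$

Multiply by $c_i$ and sum. Since $\sum_ic_ie_i=-\bar y$, we obtain $\Psi(o)\ge1$.

*Step 3: Construction of an obstruction.* Suppose $o$ minimizes $\Psi$ and $\Psi(o)\ge1$. Give agent $i$ the weight $c_i\sinh2\alpha_i$. Moving $o$ into a branch cannot decrease $\Psi$. Hence the weight of each branch is at most the total weight of the other agents, including those at $o$.

By the polygon inequality, there are vectors $v_i\in\mathbb R^2$ with

$$\sum_ic_i\sinh(2\alpha_i)v_i=0, \tag{22}$$

where agents in one branch share a unit vector and agents at $o$ have $|v_i|\le1$. If $o$ is interior to an edge, the two unit vectors are opposite.

Put $s_i=e^{\theta_i/2}\sinh\alpha_i$. For $w\in\mathbb T$, let $Q_{ji}=q_i^*q_j$, where

$$q_i=\frac{s_i}2\begin{bmatrix}\Phi_iw^{h_i}-w^{-h_i}\\ (\Phi_iw^{h_i}+w^{-h_i})v_i\end{bmatrix}$$

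and one choice of $\arg w$ is used for all powers. Then $Q\succeq0$, $Q\neq0$, and

$$\frac{4Q_{ji}}{s_is_j}=(1+v_i^\top v_j)\Big(\frac{\Phi_j}{\Phi_i}w^{h_j-h_i}+w^{h_i-h_j}\Big)-(1-v_i^\top v_j)\Big(\Phi_jw^{h_i+h_j}+\frac{w^{-h_i-h_j}}{\Phi_i}\Big).$$

Every exponent with a nonzero coefficient is an integer. Indeed, if $o$ is a vertex, the $h_i$ are all integers or all half-integers. Otherwise only the first term survives within a branch, and only the second survives across branches.

Furthermore, $|h_i-h_j|\le\delta_{ij}$, and $h_i+h_j=\delta_{ij}$ whenever the second term is present. This proves (13). The formula also gives $Q_{ii}\le s_i^2$ on $\mathbb T$ and

$$Q_{ji}(\rho)=s_is_je^{(\theta_i-\theta_j)/2}\big(v_i^\top v_j\cosh\alpha_i\cosh\alpha_j-\sinh\alpha_i\sinh\alpha_j\big).$$

By (22), $\gamma_i=s_i^2\Psi(o)\ge s_i^2$. This proves (14). ∎

*Remark 2:* On any strongly connected digraph, Step 2 applies with $o$ at an agent and $h_i=(\delta_{io}+\delta_{oi})/2$, by (19). Thus, for single-output agents, $\Psi(o)<1$ is an explicit sufficient condition for feasibility on every such graph.

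The limitation caused by the zeros holds even without replication.

*Proposition 4:* Let $p=1$. If a controller attains $(\rho,\Gamma)$ for some $n\ge1$ and some $\Gamma$, then

$$\sum_ic_i\sinh^2\big(\theta_i(\rho)/2\big)\le1.$$

Consequently, for $\delta\equiv0$, the rate in Theorem 2 is optimal already for $n=1$.

*Proof:* By continuity, it suffices to prove the inequality at any regular value larger than $\rho$, which we rename $\rho$. Take $T$ from Step 1 of Proposition 2 and set

$$H(w)=\operatorname{blockdiag}\big[\tfrac14(2-\Phi_i-\Phi_i^{-1})I_n\big].$$

The product $HT$ is analytic in the closed disk. For $w\in\mathbb T$ and $t\in[0,1]$, the matrix $tH(w)$ is admissible, so $\det(I-tHT)\ne0$ on $\mathbb T$. By the argument principle and continuation from $t=0$, this determinant has no zero inside the disk. At $w=\rho$ it equals

$$\Big(1-t\sum_ic_i\sinh^2(\theta_i/2)\Big)^n.$$

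The sum is therefore less than $1$. ∎

### E. The Role of Time Invariance

We return to arbitrary $p$.

*Proposition 5:* Suppose each $(A_i,B_i)$ is controllable and has uniform relative degree $\tau_i$, meaning that its first nonzero Markov parameter $C_iA_i^{\tau_i-1}B_i$ has full row rank. Let $\rho_\infty$ be the threshold of Theorem 1 for the pure delays $y_i(k+\tau_i)=u_i(k)$, with the same graph and curvature bounds.

For every $\rho\in(\rho_\infty,1)$, a periodic linear controller makes the closed loop exponentially stable at rate $\rho$, with $y_i(k)-y^*=O(\rho^k)$, for all costs, initial states and disturbances and all small $\Delta$.

*Proof:* Take a solution $T$ of (5) for the pure delays at some $\rho_1<\rho$. Polynomial approximation, keeping the value at $\rho_1$, lets us assume that $T$ has a finite impulse response $T^{(1)},\dots,T^{(q)}$. By (8), the recursion

$$r(k)=\sum_{s=1}^qT^{(s)}a(k-s),\qquad a=Hr+b, \tag{23}$$

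reduces the error of any initial window by a factor $C\rho_1^k$, with $C$ independent of the costs.

Keep (7) and the nominal model in (6), but choose $\hat u_i$ periodically. By Assumption 3, the model has an equilibrium state and input depending linearly on any prescribed output. Within each period, proceed as follows.

For $0\le k<K$, apply the equilibrium input for $r_i(0)$ plus the least-norm correction that assigns $r_i(k+\tau_i)$. The assigned value is $r_i(0)$ if $k+\tau_i<q$. Otherwise it is given by the first equation in (23), using the measured $a$. The necessary data have arrived because $T_{ij}$ has delay at least $\tau_i+\delta_{ij}$.

Then use $\bar n=\max_i\dim x_i$ steps of deadbeat feedback to bring $\hat x_i$ to the equilibrium for $r_i(K)$.

After the first period, every period starts at a model equilibrium. With zero tracking error, each such period multiplies the optimization error by at most $C\rho_1^K$. This is less than $\rho^{K+\bar n}$ for large $K$.

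The nominal tracking error is autonomous and decays faster than $\rho^k$. Hence the monodromy matrix has spectral radius below $\rho^{K+\bar n}$, and this persists for small $\Delta$. The optimal equilibrium of the generator is constant, so Lemma 2 applies as in Proposition 1. ∎

## V. Examples

The following examples are evaluated analytically. All agents have the same curvature bounds, with ratio $\kappa=L_i/\mu_i$, so $c_i=(\kappa-1)/N$.

*Ill-conditioned costs.* As $\rho\to1$, formula (17) gives $\theta_i\sim\hat\tau_i\lambda$, where

$$\hat\tau_i=\tau_i+\sum_{|\zeta|>1}\frac{|\zeta|^2-1}{|\zeta-1|^2}.$$

For fixed agents and a graph covered by Theorem 2, it follows that

$$\frac1{1-\rho^*}\sim\sqrt\kappa\ \min_{o\in\mathcal T}\Big[\frac1N\sum_i\Big(\frac{\hat\tau_i}2+\operatorname{dist}(i,o)\Big)^2\Big]^{1/2}\qquad(\kappa\to\infty).$$

The time constant is thus governed by a root mean square of the lags. On a complete graph, one agent with $\hat\tau_i\le\sqrt N$ among single integrators costs only a constant factor. For fixed $\kappa$, a zero approaching $1$ drives $\rho^*$ to $1$ while leaving $\rho_\infty$ unchanged.

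*Sampled double integrators.* Under zero-order hold, the double integrators used in [1] have relative degree one and a zero at $-1$, for every sampling time. Hence $e^{-\theta_i}=2\rho^2/(1+\rho^2)$. On a complete graph with $N\ge2$, the minimum in (18) is at the center, and $\rho^*$ solves

$$\frac{2\rho^3}{1+\rho^2}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For $\kappa=100$, this gives $\rho^*\approx0.907$.

*The directed six-cycle.* Remark 3 of [1] shows that the spectral condition required there fails on this graph. For single integrators, Remark 2 shows that every $\rho=e^{-\lambda}$ satisfying

$$(\kappa-1)\big[\sinh^2(\lambda/2)+5\sinh^2(7\lambda/2)\big]<6$$

is attained.

*Interaction between output channels.* Let $N=1$, $\bar\rho^2=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\zeta=(1+\bar\rho^2)/2$. By Theorem 2, minimal realizations of $z^{-2}$ and $(z-\zeta)/z^2$ each have optimal rate $\bar\rho$. At this rate their inner factors are

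$$\varphi_1=w^2,\qquad \varphi_2=\frac{w(w_1-w)}{1-w_1w},\qquad w_1=\bar\rho/\zeta.$$

For the agent consisting of both channels, take $Q=\operatorname{diag}(2-\varphi_l-\varphi_l^{-1})_{l=1,2}$. Then $\gamma_1=8$. Also $\operatorname{tr}Q<8$ on $\mathbb T$, because $\varphi_1$ and $\varphi_2$ never equal $-1$ together.

Inequality (14) is therefore strict, and the same construction gives an obstruction at slightly larger $\rho$. The two-channel agent is strictly slower than either channel alone. A multivariable agent thus cannot be replaced by its slowest channel.

## VI. Conclusions

For quadratic costs, the optimal dimension-free rate of linear time-invariant distributed control has been determined for strictly proper, stabilizable, nonresonant linear agents on any known strongly connected digraph. It is given by a semidefinite program, and by (18) for single-output agents on trees and complete graphs. Disturbance rejection and tolerance of sufficiently small parametric errors do not change it.

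The design uses global model data offline and forwards up to $N$ vectors per link. The results do not determine the optimal global rate for nonquadratic costs, the rate under perturbations of a prescribed size, or the general optimum in a fixed small dimension.
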